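# The Linear Scan Is Nearly Optimal for High-Precision Maximum Inner Product Search in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Inner Product Search (MIPS) asks which of $n$ atoms in $\mathbb R^d$ has the largest inner product with a query. Coordinate sampling is fast when the best atom has a clear lead, and otherwise falls back to the linear scan, which costs $nd$. We prove that, in high dimensions and at high precision, no preprocessing removes this worst case. Our bounds are unconditional, allow randomization, and charge only for memory reads.

If cells hold piecewise analytic functions of the data, as on a real RAM, every finite index with error probability $\delta$ needs $((1-\delta)n-1)(d-n)$ reads. For fixed $\delta<1$ and $d\gg n\gg1$, even the leading constant is optimal. In the standard cell-probe model we prove a bound of $\Omega(nd/\log n)$, for $d\ge5n$, $S$ cells, and cells and coordinates of $w\ge200\,nd\log_2(2S)$ bits. Both bounds also hold for exact Euclidean nearest neighbor search. For $d\ge5n$, in both settings, approximating the largest absolute inner product within a factor $c\le\sqrt n$ has complexity $nd/c^2$ up to polylogarithmic factors in $n$.

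The hard instances have very small gaps. At ordinary precision and gap $\Delta$, we show that the sampling cost $n/\Delta^2$ is nearly optimal within a restricted class of indexes.

## 1 Introduction

Given atoms $v_1,\dots,v_n\in\mathbb R^d$ and a query $q\in\mathbb R^d$, the MIPS problem is to compute

$$i^*=\arg\max_{i\in[n]}v_i^Tq. \tag{1}$$

It is the retrieval step of recommendation systems and the selection step of Matching Pursuit. A linear scan solves it by reading all $nd$ entries.

Tiwari et al. [1] study the high-dimensional regime, where $d$ may far exceed $n$. Their algorithm, BanditMIPS, uses no preprocessing and reads $\tilde O(n/\Delta^2)$ entries, where $\Delta$ is the lead of the best atom per coordinate. It outperforms the indexes they test. The limitation they identify is that it reverts to the scan when many atoms are nearly tied.

An index could conceivably handle these instances. It may store sketches, graphs, hash tables or any other function of the data, and it only has to output $\log_2n$ bits. To our knowledge, earlier unconditional query lower bounds for general indexes, for MIPS or Euclidean nearest neighbor search, are at most linear in $d$. They leave room for a cost of $\tilde O(n+d)$.

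We close this gap for high-precision inputs.

- **Exact search with real cells** (Theorem 2). An index with piecewise analytic cells needs $((1-\delta)n-1)(d-n)$ reads, however large its finite memory is. For $d\gg n\gg1$, scanning a random $1-\delta$ fraction of the atoms is asymptotically optimal.
- **Arbitrary preprocessing and approximation** (Theorem 3). For $d\ge5n$ and long words, exact search needs $\Omega(nd/\log n)$ reads with no restriction on what is stored. Approximating the largest absolute inner product within a factor $c\le\sqrt n$ needs $\Omega(nd/(c^2\log n))$ reads. This matches the tradeoff of Ahle et al. [3] up to polylogarithmic factors.
- **Moderate gaps** (Theorem 4). A simpler argument shows that $n/\Delta^2$ is nearly optimal for indexes made of per-atom records and a directory that changes little when one atom is replaced.

The first two results follow from a structure theorem (Theorem 1). We use instances in which all inner products nearly cancel. On these, learning anything about a linear combination of the inner products requires storing and reading the same combination of the atoms, in almost all coordinates and to high precision. So $t$ reads reveal only about $t/d$ linear measurements, whatever the cells contain.

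### 1.1 Related work

**MIPS algorithms:** Liu et al. [2] and Tiwari et al. [1] sample coordinates adaptively. Ahle et al. [3] sketch across atoms, and approximate the largest absolute inner product within $n^{1/\kappa}$ in time $\tilde O(dn^{1-2/\kappa})$.

**Lower bounds for search:** Conditional results for MIPS and orthogonal vectors [3, 4, 5] concern the exponent of $n$ and do not give the product $nd$. The cell-probe bounds for exact nearest neighbor search in [6, 7] are at most linear in $d$. They hold for Boolean inputs, so they are incomparable with ours. Herold et al. [8] prove an $\Omega(nd)$ bound on space. Chakraborty et al. [9] treat succinct matrix-vector multiplication.

**Lower bounds at high precision:** The closest precedents are Miltersen's bound for polynomial evaluation [10] and that of Clifford, Grønlund and Larsen for matrix-vector products [11]. Both show that brute force is nearly optimal over very large finite fields. There the answers are linear equations in the data, whereas a MIPS answer is only a label. Counting parameters is also classical for deterministic algebraic computation [12, 13], and the case $\delta=0$ of Theorem 2 belongs to that tradition. Randomization needs a further argument, because one random combination of the atoms already detects exact ties.

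**Techniques:** Theorem 1 is a continuous analogue of the approximation of rectangles by nonnegative juntas [14]. Its proof adapts density-restoring partitions [15] and Kaufman's Fourier argument for projections [16]. Hiding a spike in Gaussian noise is standard in sketching lower bounds [17].

## 2 Preliminaries and Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\mathrm{TV}$ for total variation distance. All maps are assumed measurable.

An *index* stores $S<\infty$ cells computed from the atoms. Its query algorithm sees all of $q$, reads $t\ge1$ cells adaptively, and outputs an atom. Computation is free. The two stages may share a random seed. The index has *error $\delta$* if it is correct with probability at least $1-\delta$ on every dataset and query. We use two models.

**Word model:** Coordinates are $w$-bit signed integers. Each cell is an arbitrary $w$-bit function of the atoms and the seed. This is the standard cell-probe model.

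**Real model:** Coordinates and cells are real numbers. For each seed, each cell is a *piecewise analytic* function of the atoms: on every affine subspace of datasets, it is analytic on a relatively open set of full measure.

The real model includes any halting real RAM preprocessing that uses arithmetic, comparisons and the floor function. Such a program has countably many execution paths and computes rational functions along each. Outside a null set, nearby inputs follow the same path. Some regularity is necessary, since an unrestricted real number could encode the whole dataset.

For $c\ge1$, *unsigned $c$-MIPS* asks for an $i$ with $|v_i^Tq|\ge\max_j|v_j^Tq|/c$. *Nearest neighbor search* asks for an $i$ minimizing $\|v_i-q\|$.

## 3 Reduction

Table 1 summarizes the correspondence behind our bounds.

*Table 1: Indexed MIPS as a linear sensing problem.*

| Terminology | Linear sensing | MIPS with an index |
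|---|---|---|
| Unknown | Signal $s\in\mathbb R^n$ | Scaled inner products $(v_i^Tq)_i$ |
| Access | Measurement $u^Ts$ | Reading $\sum_iu_iv_i$ |
| Budget | $k$ measurements | About $k(d-n)$ reads |
| Goal | Locate the largest entry | Find the best atom |

### 3.1 Hard instances

Put $m=d-n$. Let $\mathcal B$ be the set of $n\times m$ matrices whose columns have norm at most 1, and let $\mu$ be the uniform probability measure on $\mathcal B$. Fix $\varepsilon\in(0,1)$ and a law $\pi$ on $\mathbb R^n$. Draw independently $X\sim\mu$, $g\sim N(0,I_m)$ and $s\sim\pi$. With $X_i$ the $i$th row of $X$, set

$$v_i=(X_i,e_i),\qquad y=Xg-\varepsilon s,\qquad q=\varepsilon^{-2}(g,-y). \tag{2}$$

Then $v_i^Tq=s_i/\varepsilon$. The memory depends only on $X$ and the seed, and the query depends only on $(g,y)$.

In the word model we take $\varepsilon=2^{-w/8}$. We round all coordinates toward zero to multiples of $2^{-\lfloor w/2\rfloor}$ and rescale them to integers. If the query does not fit in $w$ bits per coordinate, we replace it by zero.

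We may also add copies or negations of the atoms to the dataset. An output then names the underlying $i\in[n]$.

### 3.2 Matching algorithms

Scanning $\lceil(1-\delta)n\rceil$ random atoms solves exact MIPS with error $\delta$ and $\lceil(1-\delta)n\rceil d$ reads.

For unsigned $c$-MIPS with $c\le\sqrt n$, the tradeoff of [3] can be obtained as follows. Let $x=(v_i^Tq)_i\ne0$. The invalid answers contribute at most $n\|x\|_\infty^2/c^2$ to $\|x\|^2$. The valid answers therefore carry at least a fraction $c^2/(2n)$ of $\|x\|^2$.

An $\ell_2$ sampler [18] uses $\operatorname{polylog}n$ random linear measurements of $x$, with $O(\log n)$-bit coefficients. It returns each $i$ with probability at least $\Omega(x_i^2/\|x\|^2)-n^{-3}$. Store the atoms and the combinations $\sum_iu_iv_i$ needed by $O(n/c^2)$ independent samplers. Evaluating the sampled atoms exactly and returning the best gives error $1/3$ with $O((nd/c^2)\operatorname{polylog}n)$ reads, in the real model or with $w\ge\log_2n$.

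## 4 Theoretical Analysis

**Analysis of the reduction:** On the instances (2), the output distribution of any index is close to a nonnegative combination of functions of a few linear measurements of $s$.

**Theorem 1.** *Fix an index with $S$ cells and $t$ reads, and fix its seed. Let $p_o(\pi)$ be the probability that it outputs $o$ on instance (2). There exist a finite measure space $(\Omega,\nu)$, orthogonal projections $P_\omega$ of $\mathbb R^n$ of rank at most $k$, and functions $F_{\omega,o}\ge0$ with $\sum_oF_{\omega,o}\le1$, such that for every $\pi$ with a density,*

$$\sum_o|p_o(\pi)-\tilde p_o(\pi)|\le\gamma,\qquad\text{where}\quad \tilde p_o(\pi)=\int\mathbb E_{s\sim\pi}F_{\omega,o}(P_\omega s)\,d\nu(\omega).$$

*(a) In the real model with $m\ge1$, we have $k=t/m$, and $\gamma\to0$ as $\varepsilon\to0$ for each $\pi$. The measure space and the projections do not depend on $\varepsilon$.*

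*(b) In the word model with $n\ge4$ and $m\ge4n$, we have $k=96t/m$ and*

$$\gamma=2S^t\left(2^{-w}+2^{3nm-w/16}\,\mathbb E_\pi\|s\|\right).$$

All proofs are in Appendix A. The first consequence determines the cost of exact search.

**Theorem 2.** *Let $d>n$. In the real model, every index for exact MIPS or exact nearest neighbor search with error $\delta$ satisfies*

$$t\ge\big((1-\delta)n-1\big)(d-n).$$

*This holds even under the promise that exactly one atom has a positive inner product with the query.*

The promise shows that the bound also applies to every multiplicative approximation of the signed problem (1). The unsigned problem has a nontrivial tradeoff.

**Theorem 3.** *Let $n\ge8$ and $d\ge5n$. Consider an index with error $1/3$, either in the real model or in the word model with $w\ge200\,nd\log_2(2S)$.*

*(a) If it solves unsigned $c$-MIPS with $1\le c\le\sqrt n$, then $t=\Omega\big(nd/(c^2\log n)\big)$.*

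*(b) If it solves exact MIPS or exact nearest neighbor search, then $t=\Omega(nd/\log n)$.*

*The implied constants are absolute.*

**Discussion of the error probability $\delta$:** BanditMIPS uses $\delta$ to trade accuracy for speed. Theorem 2 and Section 3.2 give the best worst-case tradeoff in the real model. For fixed $\delta<1$, as $n$ and $d/n$ tend to infinity, the optimal cost is $(1-\delta+o(1))\,nd$.

**Discussion of the number of atoms:** When $n$ is large, we can use $\lfloor d/2\rfloor$ distinct atoms and repeat them. Theorem 2 then gives $t=\Omega(d\min\{n,d\})$ for all $n\ge2$, $d\ge4$ and $\delta\le1/3$.

**Discussion of the gap $\Delta$:** The hard instances have tiny gaps. In the word model, the inner products are about $2^{-w/8}$ times the norms. For moderate gaps we obtain a bound only for a restricted class of indexes.

Let the atoms and query lie in $\{\pm1\}^d$. A *local index* has $S$ cells of $w$ bits and a *directory* $D$, which the query algorithm reads for free. Given $D$ and the seed, each cell is a function of at most $\ell$ specified atoms. The directory is any function of the data and the seed. Its *update entropy* is

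$$h=\frac1n\sum_iH\big(D\mid(v_j)_{j\ne i},\ \text{seed}\big),$$

measured in bits for independent uniform atoms.

**Theorem 4.** *Let $n\ge2$, $0<\Delta\le1/2$ and $d\ge8\ln(200n)/\Delta^2$. Suppose a local index returns the best atom with probability at least $2/3$ whenever its inner product exceeds all others by at least $\Delta d$. Then*

$$1+h+\frac{\ell\,t\,(w+\log_2S)}{n}=\Omega(1/\Delta^2).$$

Raw coordinates, random projections and quantization codes with fixed codebooks are cells with $\ell=1$. A directory of $L$ data-independent hash tables with $O(\log n)$-bit keys has $h=O(L\log n)$. The exact $K$-nearest-neighbor graph has $h=O(K\log n)$: given the other atoms, it is determined by the edges at atom $i$, and there are $2K$ of these on average.

Thus, for $\ell=O(1)$, logarithmic words, polynomial space and $1+h\ll1/\Delta^2$, such indexes improve on the worst-case $n/\Delta^2$ cost of BanditMIPS by at most logarithmic factors.

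## 5 Conclusions and Limitations

At high precision and for $d\ge5n$, the fallback of BanditMIPS to a linear scan is unavoidable, up to a logarithmic factor, even with preprocessing and randomization. With real cells we determined the leading constant for $d\gg n\gg1$. In both models we determined the tradeoff for unsigned approximation up to polylogarithmic factors.

The main limitation is precision. Theorems 2 and 3 need real numbers or very long words, and they do not constrain ordinary floating-point data. Theorem 4 covers that setting only for local indexes, and we have not shown that heuristically built graph indexes have small update entropy. Whether an unrestricted polynomial-size index can beat $n/\Delta^2$ polynomially, at polynomially small gaps, remains open.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

For an address sequence $a\in[S]^t$, let $\Phi_a(X)$ list the contents of those cells. Let $\chi_{a,o}(g,y,\phi)\in\{0,1\}$ indicate that the algorithm, given the query built from $(g,y)$ and the replies $\phi$, reads the addresses $a$ and outputs $o$. Exactly one pair $(a,o)$ is consistent with a given memory and query. Hence

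$$p_o(\pi)=\sum_a\mathbb E\,\chi_{a,o}\big(g,\,Xg-\varepsilon s,\,\Phi_a(X)\big).$$

For each $\Phi=\Phi_a$ we will find a projection $P=P(X,g)$ of rank at most $k$, independent of $\pi$, such that

$$\mathrm{TV}\Big(\big(g,\Phi(X),Xg-\varepsilon s\big),\ \big(g,\Phi(X),Xg-\varepsilon Ps\big)\Big)\le\kappa. \tag{3}$$

This suffices. Take $\omega=(a,X,g)$, let $\nu$ be counting measure on $[S]^t$ times the law of $(X,g)$, and put

$$F_{\omega,o}(x)=\chi_{a,o}\big(g,\,Xg-\varepsilon x,\,\Phi_a(X)\big).$$

Since $\sum_o\chi_{a,o}\le1$, the theorem follows with $\gamma=2S^t\kappa$.

#### The real model

**The projection.** The datasets (2) form an affine family in $X$. So $\Phi$ is analytic on an open set $O\subset\mathcal B$ of full measure. For $X\in O$, let $K(X)=\ker D\Phi(X)\subset\mathbb R^{n\times m}$, and let $P$ project onto

$$U(X,g)=\{Hg:H\in K(X)\}^\perp=\{u:ug^T\in K(X)^\perp\}.$$

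If $g_1,\dots,g_m$ is a basis of $\mathbb R^m$, the spaces $U(X,g_j)g_j^T$ are linearly independent, as one sees by multiplying by the dual basis. They all lie in $K(X)^\perp$, so

$$\sum_j\dim U(X,g_j)\le\dim K(X)^\perp\le t.$$

The vectors $g$ with $\dim U(X,g)>t/m$ therefore contain no basis, and lie in a hyperplane. Thus $P$ has rank at most $t/m$ almost surely. Set $P=0$ on the exceptional null set.

**The coupling.** Fix $g$ outside a null set. The linear maps $D\Phi(X)$ and $H\mapsto(D\Phi(X)H,Hg)$ are analytic in $X$. Their ranks are therefore locally constant on an open set $O_g\subset O$ of full measure. On $O_g$ the projection $P(X)$ onto $U(X,g)$ is smooth. So is the least-norm solution $H(X,s)$ of the solvable system

$$D\Phi(X)H=0,\qquad Hg=(I-P(X))s.$$

Start at $X$, follow the vector field $H(\cdot,s)$ for time $\varepsilon$, and call the endpoint $X'$. Define

$$s'=P(X)s+(X'-X)g/\varepsilon.$$

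By construction,

$$\Phi(X')=\Phi(X),\qquad X'g-\varepsilon s'=Xg-\varepsilon P(X)s. \tag{4}$$

On any compact subset of $O_g\times\mathbb R^n$, the flow is defined for small $\varepsilon$, and $(X'-X)/\varepsilon\to H(X,s)$ in $C^1$. Hence the map $(X,s)\mapsto(X',s')$ tends to the identity in $C^1$ on compact sets.

Up to an arbitrarily small $L^1$ error, the density of $(X,s)$ is continuous with compact support in $O_g\times\mathbb R^n$. For small $\varepsilon$ the map is injective on that support. By change of variables, the image of this density converges to it in $L^1$.

By (4), the distance in (3), conditional on $g$, therefore tends to zero. Dominated convergence over $g$ and the finiteness of $[S]^t$ prove part (a).

#### The word model

Put $\alpha=n+3$, so that $\alpha\le2n\le m/2$. Call a random matrix $Y\in\mathcal B$ *spread* if, for all unit $u\in\mathbb R^n$, all $z\in\mathbb R^m$ and all $r>0$,

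$$\Pr\big(\|Y^Tu-z\|\le r\big)\le2\cdot4^{nm}r^\alpha.$$

A *box of shape $T$* is a set $Z+T\mathcal B$, where $T$ is an invertible $n\times n$ matrix with $\|T\|\le1$. Its $\mu$-measure is at most $|\det T|^m$.

**Lemma 1.** *Let $A\subset\mathcal B$ have $\mu(A)\ge\beta>0$. There is a box $Z+T\mathcal B$ whose intersection $A'$ with $A$ satisfies*

$$|\det T|^{m-\alpha}\ge\beta/2,\qquad\mu(A')\ge(\beta/2)|\det T|^\alpha,$$

*and such that $Y=T^{-1}(X-Z)$ is spread when $X$ is uniform on $A'$.*

*Proof.* Let $\Lambda$ be the supremum of $\mu(A\cap\text{box})/|\det T|^\alpha$ over all boxes. Each ratio is at most $|\det T|^{m-\alpha}\le1$, and the box $\mathcal B$ shows that $\Lambda\ge\beta$. Choose a box with ratio at least $\Lambda/2$. The two inequalities follow.

Spreadness is trivial for $r\ge1$. For $r<1$, let $R=I-(1-r)uu^T$, so that $\det R=r$ and $\|R\|\le1$. If $Y\in\mathcal B$ and $\|Y^Tu-z\|\le r$, every column of $R^{-1}(Y-uz^T)$ has norm at most $\sqrt2$.

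A ball of radius $\sqrt2$ is covered by at most $(1+2\sqrt2)^n\le4^n$ unit balls. The corresponding matrices $X$ therefore lie in $4^{nm}$ boxes of shape $TR$. Each of these meets $A$ in measure at most $\Lambda|\det T|^\alpha r^\alpha\le2\mu(A')r^\alpha$. ∎

**Lemma 2.** *If $Y$ is spread and independent of $g$, then for every $x\in\mathbb R^n$,*

$$\mathbb E_g\,\mathrm{TV}(Yg,\ Yg+x)\le2^{3nm}\|x\|,$$

*where the distance is taken for fixed $g$.*

*Proof.* Let $\varphi_g(\theta)=\mathbb E_Ye^{\mathrm i\theta^TYg}$, and let $Y'$ be an independent copy of $Y$. For $\theta\ne0$,

$$\mathbb E_g|\varphi_g(\theta)|^2=\mathbb E\,e^{-\|(Y-Y')^T\theta\|^2/2}=\int_0^\infty\Pr\big(\|(Y-Y')^T\theta\|\le r\big)\,re^{-r^2/2}\,dr.$$

Apply spreadness conditionally on $Y'$. Since $\int_0^\infty r^{\alpha+1}e^{-r^2/2}dr\le\alpha^{\alpha/2}\le2^{nm}$, we get

$$\mathbb E_g|\varphi_g(\theta)|^2\le\min\big\{1,\ 2^{3nm+1}\|\theta\|^{-n-3}\big\}.$$

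The right side is integrable, so $Yg$ has a density $f_g\in L^2$ for almost every $g$. The unit sphere in $\mathbb R^n$ has area at most $(2\pi)^n$. Plancherel's theorem and polar coordinates give

$$\mathbb E_g\|f_g(\cdot-x)-f_g\|_{L^2}^2\le\frac{\|x\|^2}{(2\pi)^n}\int\|\theta\|^2\,\mathbb E_g|\varphi_g(\theta)|^2\,d\theta\le2^{3nm+2}\|x\|^2.$$

Since $\|Yg\|\le\|g\|_1$, this difference is supported on a set of volume at most $2(2\|g\|_1)^n$. The expected volume is at most $2(2m\sqrt n)^n\le2^{nm+1}$. By Cauchy–Schwarz, the expected $L^1$ norm of the difference is at most $2^{2nm+2}\|x\|$, which proves the lemma. ∎

**The projection.** The map $\Phi$ has at most $2^{tw}$ level sets. Put $\beta=2^{-(t+1)w}$. From each level set, repeatedly remove a piece given by Lemma 1 until less than $\beta$ of measure remains. This terminates because the measures of the pieces are bounded below. The remainders have total measure at most $2^{-w}$, and there we set $P=0$.

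On a piece of shape $T$, let $P$ project onto the left singular vectors of $T$ with singular value below $\sqrt\varepsilon=2^{-w/16}$. If $P$ has rank $j$, then $|\det T|\le2^{-jw/16}$, because $\|T\|\le1$. Lemma 1 gives

$$(m-\alpha)\,jw/16\le(t+1)w+1\le3tw.$$

Since $m-\alpha\ge m/2$, we obtain $j\le96t/m$.

**The error.** On a piece, $\Phi$ and $P$ are constant, and

$$Xg-\varepsilon Ps=Zg-\varepsilon Ps+T\,Yg,\qquad Xg-\varepsilon s=Zg-\varepsilon Ps+T(Yg+x),$$

where $x=-\varepsilon T^{-1}(I-P)s$. By the choice of $P$, we have $\|x\|\le\sqrt\varepsilon\,\|s\|$.

Condition on $s$ and on the piece, apply Lemma 2, and average. This gives (3) with $\kappa=2^{-w}+2^{3nm-w/16}\,\mathbb E\|s\|$, which proves part (b). ∎

### A.2 Proof of Theorem 2

Fix $\eta\in(0,1)$, and let $\xi_1,\dots,\xi_n$ be independent and uniform on $[1,2]$. Let $\pi_0$ be the law of $s=(-\eta^j\xi_j)_{j\in[n]}$. Let $\pi_i$ be the same law with the sign of coordinate $i$ reversed.

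Under $\pi_i$, only atom $i$ has a positive inner product. For small $\varepsilon$ it is also the unique nearest neighbor, because

$$\|v_j-q\|^2=\|q\|^2-2s_j/\varepsilon+\|v_j\|^2,\qquad\|v_j\|^2\le d. \tag{5}$$

**Most sign changes are invisible.** Fix a projection $P$ of rank $r\le k=t/m$. Choose a basis of its range in reduced row echelon form, with pivot set $J$ of size $r$. The basis vector $b_p$, for $p\in J$, equals 1 at position $p$. It vanishes at all earlier positions and at all other pivots.

Under $\pi_0$, and under $\pi_i$ for $i\notin J$,

$$\eta^{-p}\,b_p^Ts=-\xi_p+O_P(\eta)\qquad(p\in J),$$

where the error terms depend only on $(\xi_j)_{j\notin J}$. Conditional on those variables, the vector on the left is uniform on a translate of $[-2,-1]^J$ by $O_P(\eta)$. It also determines $Ps$. So for $i\notin J$, the laws of $Ps$ under $\pi_0$ and $\pi_i$ are at total variation distance $O_P(\eta)$.

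**The error probability.** Fix a seed and apply Theorem 1(a). For every $\omega$ and $o$, at least $n-k-1$ indices differ from $o$ and are not pivots of $P_\omega$. Hence

$$\sum_i\sum_{o\ne i}\tilde p_o(\pi_i)\ge(n-k-1)\sum_o\tilde p_o(\pi_0)-\zeta(\eta).$$

Here $\zeta(\eta)$ is the $\nu$-integral of the sum of the above distances over the non-pivot indices. It does not depend on $\varepsilon$. By dominated convergence, it tends to zero as $\eta\to0$.

Let $\mathrm{err}=\frac1n\sum_i\sum_{o\ne i}p_o(\pi_i)$. Theorem 1(a) now gives, for every seed,

$$\liminf_{\eta\to0}\ \liminf_{\varepsilon\to0}\ \mathrm{err}\ge1-\frac{k+1}{n}.$$

For each $\eta$ and all small $\varepsilon$, the mean of $\mathrm{err}$ over seeds is at most $\delta$. Applying Fatou's lemma twice yields $\delta\ge1-(k+1)/n$. Substituting $k=t/(d-n)$ completes the proof. ∎

### A.3 Proof of Theorem 3

We prove (a) for all $n\ge4$, and may assume $t\le nd$. Put

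$$\tau=\sqrt{2\ln(20n)},\qquad\lambda=4c\tau.$$

Let $\pi_0=N(0,I_n)$, and let $\pi_i$ be the equal mixture of $N(\lambda e_i,I_n)$ and $N(-\lambda e_i,I_n)$. Under all these laws, $\mathbb E\|s\|\le\sqrt n+\lambda\le2^{nd}$.

In the word model, $2^{-w/16}\le(2S)^{-12nd}$, so Theorem 1(b) holds with $\gamma\le0.01$. In the real model, Theorem 1(a) gives $\gamma\le0.01$ for each seed once $\varepsilon$ is small enough.

**A correct index finds the planted atom.** Under $\pi_i$, with probability at least $1-2ne^{-\tau^2/2}=0.9$,

$$|s_i|\ge3c\tau,\qquad|s_j|\le\tau\quad(j\ne i). \tag{6}$$

In the word model we must also account for rounding. The largest entry of $(g,y)$ in absolute value has mean at most $m+\mathbb E\|s\|\le2^{nd+1}$. By Markov's inequality, it is at most $2^{w/16}$ with probability at least $0.999$.

In that case $\|q\|_\infty\le2^{5w/16}$, so the query fits. Before rescaling, rounding changes each inner product by at most

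$$d\,2^{1-w/2}\big(2^{5w/16}+1\big)\le1.$$

The inner products are thus $(s_j\pm\varepsilon)/\varepsilon$, and (6) makes $i$ the only valid answer.

Define $\mathrm{err}$ as in Section A.2. In both models, its mean over seeds is at most

$$1/3+0.1+0.001<0.44. \tag{7}$$

**Few measurements miss it.** For a projection $P$, the law of $Ps$ under $\pi_i$ has the following density with respect to its law under $\pi_0$:

$$x\mapsto\cosh(\lambda e_i^Tx)\,e^{-\lambda^2\|Pe_i\|^2/2}\ \ge\ 1-\lambda^2\|Pe_i\|^2/2.$$

This bound holds pointwise, and $\sum_i\|Pe_i\|^2=\operatorname{rank}P\le k$. Since the functions $F_{\omega,o}$ are nonnegative,

$$\sum_i\sum_{o\ne i}\tilde p_o(\pi_i)\ge\big(n-1-\lambda^2k/2\big)\sum_o\tilde p_o(\pi_0).$$

Suppose $k\le n/(2\lambda^2)$. As $n\ge4$, we get

$$\mathrm{err}\ge\tfrac12(1-\gamma)-\gamma\ge0.485.$$

This contradicts (7), directly in the word model and by Fatou's lemma in the real model. Hence

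$$t\ge\frac{mk}{96}>\frac{mn}{192\lambda^2}=\Omega\Big(\frac{nd}{c^2\log n}\Big).$$

**Part (b).** Use the same construction with $\lfloor n/2\rfloor$ atoms and $c=1$. Add the negation of every atom, and one copy if $n$ is odd. Under (6), the largest inner product belongs to $v_i$ or $-v_i$. By (5), so does the smallest distance, in the word model and for small $\varepsilon$ in the real model. Thus (7) holds for both problems, and the rest of the argument is unchanged. ∎

### A.4 Proof of Theorem 4

We use a theorem of Hadar et al. [19]. Suppose Alice and Bob hold uniform strings $x,q\in\{\pm1\}^d$ whose coordinate pairs are independent, each with correlation $\rho$. For any interactive protocol with $b$ bits of communication, the Kullback–Leibler divergence of the transcript from its law at $\rho=0$ is $O(\rho^2b)$. Distinguishing correlation $2\Delta$ from $0$ with constant advantage therefore takes $\Omega(1/\Delta^2)$ bits.

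A local index yields such a protocol. The players publicly draw the seed, a uniform $i\in[n]$, and independent uniform atoms $v_j$ for $j\ne i$. Alice sets $v_i=x$. The dataset is uniform under both hypotheses, so she can send the directory with at most $h+1$ bits in expectation.

Bob then simulates the query $q$. He computes every cell that does not involve atom $i$, and requests the others from Alice. The players stop early if the directory needs more than $100(h+1)$ bits, or if more than $100\ell t/n$ requests are needed. They declare correlation if they stop early or the index outputs $i$. The communication is

$$O\big(1+h+\ell t(w+\log_2S)/n\big).$$

At correlation $0$, the index $i$ is independent of the dataset, the query and the seed. So the expected number of requests is at most $\ell t/n$, and the output equals $i$ with probability $1/n$. The players declare correlation with probability at most $0.02+1/n\le0.52$.

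At correlation $2\Delta$, Hoeffding's inequality puts every $v_j^Tq/d$ within $\Delta/2$ of its mean with probability at least $1-2ne^{-d\Delta^2/8}\ge0.99$. Atom $i$ then leads by at least $\Delta d$. The players declare correlation with probability at least $0.99\cdot\frac23=0.66$.

The advantage is at least $0.14$, and the theorem follows. ∎
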